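\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Stable image reconstruction from few Fourier lines\\ and X-ray projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Fourier lines or tomographic projections are needed to recover every image to within the best $s$-term approximation of its gradient. For $N\times N$ images, total variation minimization succeeds from $O(\sqrt s\log^6N)$ rows and columns of the discrete Fourier transform, and no decoder attains the same error bound from $o(\sqrt s)$ lines. For three-dimensional images, $O(\sqrt s\log^4(2s))$ X-ray projections suffice, and one set of directions serves all resolutions. For planar images, $O(s)$ equally spaced projections suffice, with no logarithm. The last two exponents are optimal for band-limited projections that must work robustly at all resolutions. In both square-root results the noise is multiplied by an explicit factor that grows with $N$; for rows and columns we show that this factor is necessary up to logarithms. The proofs rest on strengthened Sobolev inequalities for functions whose Fourier transform vanishes on a union of lines or planes.
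\end{abstract}

\section{Introduction}

Compressed sensing measures the cost of acquiring a signal by the number of scalar measurements. A vector with $s$ significant entries can be recovered by $\ell_1$ minimization from about $s$ random Fourier coefficients, up to logarithmic factors \cite{CRT1,CRT2,RV}. The usual route is through the \emph{restricted isometry property} (RIP). We say that a matrix $\Phi$ has the RIP of order $s$ if
\[
\tfrac12\|g\|_2^2\le\|\Phi g\|_2^2\le\tfrac32\|g\|_2^2\qquad\text{for all $g$ with at most $s$ nonzero entries.}
\]

Scanners have a different cost. A magnetic resonance scanner reads a whole line of Fourier space at once, and a tomograph records a whole projection. Scan time and dose are governed by the number of lines or projections. Spending one line on each random frequency gives a guarantee with about $s$ lines. But an $N\times N$ image with one edge across the field of view already has $s\ge N$ jumps, and $N$ lines make up its entire transform. We ask how many lines or projections are really needed when sparsity of the gradient is the only assumption.

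\subsection{Imaging with lines and projections}

An image is an array $X\in\C^{N\times\dots\times N}$ with $d\ge2$ indices. Put
\[
\nabla_iX(x)=X(x+e_i)-X(x),\qquad \|X\|_{TV}=\sum_{i=1}^d\|\nabla_iX\|_1,\qquad \sigma_s(X)=\min_{|S|\le s}\|(\nabla X)_{S^c}\|_1 .
\]
Given a linear map $\cM$ and data $y$ with $\|y-\cM X\|\le\varepsilon$, total variation minimization returns an image
\begin{equation}\tag{TV}
X^\sharp\in\argmin_Z\|Z\|_{TV}\quad\text{such that}\quad\|\cM Z-y\|\le\varepsilon .
\end{equation}
We study two kinds of measurements. Write $\e(u)=e^{2\pi iu}$ and, for even $M$, identify $\Z_M$ with $Q_M=\{-M/2+1,\dots,M/2\}$.

\medskip\noindent\textbf{Fourier samples.} Here images are periodic, $\hat X(\omega)=N^{-d/2}\sum_xX(x)\e(-x\cdot\omega/N)$, and $\cM X$ is the restriction of $\hat X$ to a set $\Omega\subset Q_N^d$, with the $\ell_2$ norm. A \emph{Cartesian flat of codimension $n$} is obtained by fixing $n$ coordinates of $\omega$. Lines have $n=d-1$.

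\medskip\noindent\textbf{Projections.} Here images are extended by zero to $\Z^d$, so that jumps across the boundary count in $\nabla X$. Let $\cF X(\xi)=\sum_xX(x)\e(-x\cdot\xi)$ and $B=[-\frac34,\frac34]^d$. For a linear subspace $V\subset\R^d$ of codimension $n$, the \emph{view} $V$ records $\cF X$ on $V\cap B$. For views $V_1,\dots,V_k$ we set
\[
\|\cM X\|^2=\sum_{j=1}^k\int_{V_j\cap B}|\cF X|^2 .
\]
To interpret this, regard $X$ as a function that is constant on unit voxels, and integrate it over the translates of $V^\perp$. By the Fourier slice theorem \cite{Nat}, this projection has transform $\cF X(\xi)\prod_i\frac{\sin\pi\xi_i}{\pi\xi_i}$ on $V$. The product is bounded below on $B$, so a view is a projection followed by a bounded low-pass filter. The case $n=1$ is parallel-beam X-ray tomography, and $n=d-1$ is sampling along radial lines.

\subsection{Contribution of this paper}

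Two special cases show the main phenomenon.

\begin{bigthm}\label{thmA}
Let $N\ge4$ be a power of two and $1\le s\le N^2$. There is a union $\Omega$ of at most $C\sqrt s\log^6N$ rows and columns such that, for every $N\times N$ image, every solution of $(TV)$ satisfies
\[
\|X-X^\sharp\|_2\le C\,\frac{\sigma_s(X)+N\varepsilon}{\sqrt s}.
\]
\end{bigthm}

\begin{bigthm}\label{thmB}
For every $s\ge1$ there is a set of at most $C\sqrt s\log^4(2s)$ X-ray directions in $\R^3$ such that, for every $N$ and every $N\times N\times N$ image, every solution of $(TV)$ satisfies
\[
\|X-X^\sharp\|_2\le C\,\frac{\sigma_s(X)+\sqrt{N+s}\;\varepsilon}{\sqrt s}.
\]
\end{bigthm}

Here $C$ is absolute. In general, up to logarithms, the required number of flats of codimension $n$ is $s^{n/d}$, with the error measured in a suitable $\ell_p$ norm when $n$ does not divide $d$. The required number of views, if they are to work at all resolutions, is $s^{n/(d-1)}$. We prove the latter when $n$ divides $d-1$, which covers X-rays and radial lines in every dimension. For planar projections we obtain the exact order for every set of directions: the recoverable sparsity is the reciprocal of the largest angular gap.

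\subsection{Previous work on total variation and structured sampling}

Needell and Ward \cite{NW,NW2} proved the first stable recovery guarantees for $(TV)$. Their key step is a Sobolev inequality with a small constant on the null space of a map that has the RIP in the Haar basis. It relies on the decay of wavelet coefficients found by Cohen, DeVore, Petrushev and Xu \cite{CDPX}. We follow their plan of proving a strengthened Sobolev inequality first. For isolated random Fourier samples, their theory was developed in \cite{KW,Poon1,ADX}, with $s$ times a power of $\log N$ samples. Such samples can be joined into a travelling salesman path \cite{CCKW}.

Sampling by lines was analysed for sparse vectors by Bigot, Boyer and Weiss \cite{BBW1}. Their bounds are linear in $s$, and they show that this is necessary for parallel lines. Fewer lines suffice under assumptions on the support \cite{BBW2}. The closest result to Theorem~\ref{thmA} is due to Poon \cite{Poon2}, who treats $(TV)$ with both rows and columns. There the number of lines is governed by the largest number of jumps in one row or column, which can be of order $\min(s,N)$. Mixing the two orientations had been proposed on experimental grounds in \cite{WLY}.

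For projections, Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} recover planar signals with $s$ wavelet coefficients from $s$ random angles, up to logarithms that depend on the resolution. Point sources sampled on radial lines are treated in \cite{DDP}. The classical theory of functions with vanishing projections \cite{Logan,Nat} describes their low-frequency content.

To our knowledge, none of these works gives a number of lines or views that is sublinear in $s$ for arbitrary supports. Our gain comes from applying a null space inequality in one group of variables after another, with Minkowski's inequality in between. Indyk and Szarek \cite{IS} used tensor products in this way to build almost Euclidean subspaces of $\ell_1$.

\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:prod} proves the product inequality. Sections~\ref{sec:cart} and~\ref{sec:proj} derive the Sobolev inequalities for Cartesian flats and for projections. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists what remains open. Three standard arguments are given in the appendix.

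\section{Main results}\label{sec:main}

Logarithms are to base two, and $p,q$ always denote conjugate exponents with $1<p\le2$. The constants $C,c>0$, and those implied by $\lesssim$, depend only on $d$. The following version of the usual cone argument \cite{CRT2,NW} reduces recovery to a Sobolev inequality.

\begin{proposition}\label{prop:rec}
Suppose that every image $H$ satisfies
\begin{equation}\label{eq:sob}
\|H\|_p\le s^{-1/q}\Big(\frac1{8d}\|H\|_{TV}+\kappa\|\cM H\|\Big).
\end{equation}
Then every set $S$ of at most $s$ gradient entries satisfies
\begin{equation}\label{eq:nsp}
\|(\nabla H)_S\|_1\le\tfrac14\|H\|_{TV}+2d\kappa\|\cM H\|\qquad\text{for all }H.
\end{equation}
If $S$ is any set that satisfies \eqref{eq:nsp}, then every solution of $(TV)$ obeys
\[
\|X-X^\sharp\|_{TV}+s^{1/q}\|X-X^\sharp\|_p\lesssim\|(\nabla X)_{S^c}\|_1+\kappa\varepsilon .
\]
\end{proposition}

For an array with $D$ indices, an \emph{$I$-slice} is obtained by fixing the indices outside $I$. Given $n\le D$, let $I_i=(i+1,\dots,i+n)$, read modulo $D$. For a set $\Lambda$ of $n$-dimensional frequencies, define the set of $D$-dimensional frequencies
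\[
\Lambda^*=\{\omega:\ \omega_{I_i}\in\Lambda\text{ for some }1\le i\le D\}.
\]
It is a union of at most $D|\Lambda|$ Cartesian flats of codimension $n$.

\begin{theorem}[Cartesian flats]\label{thm:cart}
Let $1\le n\le d-1$, $b=\lfloor d/n\rfloor$ and $q=2d/(nb)$. Let $N\ge4$ be a power of two and $1\le s\le N^d$. For each $M=4,8,\dots,N$, draw $\lceil Cs^{n/d}\log^{4+2/b}N\rceil$ points independently and uniformly from $Q_M^n$. Let $\Lambda$ consist of these points and $0$. Then $\Omega=\Lambda^*\subset Q_N^d$ is a union of
\[
O\big(s^{n/d}\log^{5+2/b}N\big)
\]
flats. With probability at least $1-1/N$, for all images $X$, every solution of $(TV)$ satisfies
\begin{equation}\label{eq:cart}
\|X-X^\sharp\|_{TV}+s^{1/q}\|X-X^\sharp\|_p\lesssim\sigma_s(X)+N^{d/2}\varepsilon .
\end{equation}
On the same event, $\sigma_s(X)$ may be replaced by $\|(\nabla X)_{S^c}\|_1$ for any $S=S_1\cup\dots\cup S_d$ such that $S_i$ contains at most $s^{n/d}$ entries from each $I_i$-slice of each $\nabla_jX$.
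\end{theorem}

\begin{theorem}[Projections, $d\ge3$]\label{thm:proj}
Let $d\ge3$, let $n$ divide $d-1$, and let $s\ge1$. There is a set of at most $Cs^{n/(d-1)}\log^4(2s)$ views of codimension $n$ such that, for all $N$ and all images $X$, every solution of $(TV)$ satisfies
\[
\|X-X^\sharp\|_{TV}+\sqrt s\,\|X-X^\sharp\|_2\lesssim\sigma_s(X)+(N+s)^{(d-1-n)/2}\varepsilon .
\]
\end{theorem}

\begin{theorem}[Projections, $d=2$]\label{thm:plane}
Let $V_1,\dots,V_k$ be lines through the origin of $\R^2$, and let $\delta$ be the largest angle between consecutive lines. If $1\le s\le c/\delta$, then for all $N$ and all images $X$, every solution of $(TV)$ satisfies
\[
\|X-X^\sharp\|_{TV}+\sqrt s\,\|X-X^\sharp\|_2\lesssim\sigma_s(X)+\varepsilon .
\]
\end{theorem}

The converse statements apply to all reconstruction methods.

\begin{definition}
Let $K\ge1$ and $\kappa\ge0$. The map $\cM$ is \emph{$(s,K,\kappa)$-stable in $\ell_p$} if for each $\varepsilon\ge0$ there is a map $\Delta$ such that
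\[
\|X-\Delta(y)\|_p\le Ks^{-1/q}\sigma_s(X)+\kappa\varepsilon\qquad\text{whenever }\|y-\cM X\|\le\varepsilon .
\]
\end{definition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k\ge1$ and $1\le n\le d-1$.
\begin{enumerate}
\item[(a)] Let $N$ be a power of two and $s\le N^d$, and suppose that sampling on $\Omega$ is $(s,K,\kappa)$-stable in $\ell_p$. If $\Omega$ lies within $\ell_\infty$ distance one of $k$ affine subspaces of codimension $n$, of any orientations, then $s\lesssim K^qk^{d/n}$. For $n=d-1$ the same holds for $k$ curves of length at most $N$. If $\Omega$ consists of $k$ parallel Cartesian flats, then $\min(s,N^n)\lesssim K^qk$.
\item[(b)] Suppose that $k$ fixed views of codimension $n$ are $(s,K,\kappa_N)$-stable in $\ell_2$ for all $N$, where $\kappa_N$ grows at most polynomially. Then $s\lesssim K^2k^{(d-1)/n}$. If $d=2$, then $s\lesssim K^2/\delta$. If $d=3$, $n=1$ and all rays are perpendicular to one axis, then $s\lesssim K^2k$.
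\item[(c)] Let $d=2$, and let $\Omega$ consist of $k$ rows and columns in total, where $k\le N/2$ and $k\le s/(48K)^2$. If sampling on $\Omega$ is $(s,K,\kappa)$-stable in $\ell_2$, then $\kappa\ge N/(8k)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}

{\bf 1.} Theorem~\ref{thmA} is the case $d=2$ of Theorem~\ref{thm:cart}. For lines in three dimensions, the count is $s^{2/3}\log^7N$ and the error is measured in the Sobolev exponent $p=3/2$. Images with $s\approx N^{d-1}$ thus need about $N^{1/2}$ of the $N$ lines of a full scan when $d=2$, and about $N^{4/3}$ of the $N^2$ lines when $d=3$. By (a), no choice of curved trajectories improves these counts by more than logarithms, and parallel lines give no such gain.

{\bf 2.} The last assertion of Theorem~\ref{thm:cart} allows supports with far more than $s$ entries. For $d=2$ it includes images with few jumps along each row and column, as in \cite{Poon2}, although the logarithms there are sharper.

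{\bf 3.} Theorem~\ref{thmB} is the case $d=3$, $n=1$ of Theorem~\ref{thm:proj}. Its directions come from rotations about the three coordinate axes, through random angles. By (b), rotation about a single axis needs order $s$ views. Corollary~\ref{cor:three} gives an explicit three-axis scan with $O(s^{2/3})$ views and an $\ell_{3/2}$ error bound. For X-rays, the count $s^{1/(d-1)}$ is below the classical count $N$ only when $s\ll N^{d-1}$.

{\bf 4.} The noise factor $N/\sqrt s$ in Theorem~\ref{thmA} is, up to logarithms, the factor that the RIP gives for about $s$ isolated samples of the unitary transform. By (c), the extra samples on the lines cannot reduce it by more than logarithms against worst-case noise. In Theorem~\ref{thm:plane} with $k\approx s$ equally spaced lines, $\varepsilon/\sqrt s$ is comparable to the root mean square noise per view, so there is no amplification.

\section{A product inequality for null spaces}\label{sec:prod}

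Call $\Lambda\subset\Z_M^n$ \emph{$t$-spreading} if
\[
\|g\|_2\le t^{-1/2}\|g\|_1\qquad\text{whenever }g:\Z_M^n\to\C\text{ and }\hat g=0\text{ on }\Lambda .
\]
The next lemma is our only use of randomness.

\begin{lemma}\label{lem:spread}
Let $2\le M\le L$ and $t\ge1$. If at least $Ct\log^4L$ points are drawn independently and uniformly from $\Z_M^n$, then they form a $t$-spreading set with probability at least $1-L^{-2}$.
\end{lemma}

We also need a classical mixed-norm inequality, which goes back to Littlewood and to Bohnenblust and Hille; see \cite{Blei}. Both lemmas are proved in the appendix.

\begin{lemma}\label{lem:mixed}
Let $g$ be a finite array with $D$ indices, $1\le m\le D$ and $q=2D/m$. Suppose that for each cyclic interval $J$ of $m$ indices, the $\ell_2$ norms of the $J$-slices of $g$ sum to at most $A$. Then $\|g\|_p\le A$.
\end{lemma}

\begin{proposition}\label{prop:prod}
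Let $\Lambda\subset\Z_M^n$ be $t$-spreading, $D\ge n$, $b=\lfloor D/n\rfloor$ and $q=2D/(nb)$. If $g:\Z_M^D\to\C$ and $\hat g=0$ on $\Lambda^*$, then
\[
\|g\|_p\le t^{-b/2}\|g\|_1 .
\]
\end{proposition}

\begin{proof}
Inverting the transform in the variables outside $I_i$ shows that the transform of each $I_i$-slice of $g$ vanishes on $\Lambda$.

We claim that if $J$ is a cyclic interval of $jn$ indices, $1\le j\le b$, then each $J$-slice $h$ satisfies $\|h\|_2\le t^{-j/2}\|h\|_1$. For $j=1$ this is the spreading property. For $j>1$ write $h=h(u,v)$, where $u$ collects the first $n$ indices of $J$. The spreading property in $u$, Minkowski's inequality and the induction hypothesis in $v$ give
\[
\|h\|_2\le t^{-1/2}\Big(\sum_v\Big(\sum_u|h(u,v)|\Big)^2\Big)^{1/2}
\le t^{-1/2}\sum_u\Big(\sum_v|h(u,v)|^2\Big)^{1/2}\le t^{-j/2}\|h\|_1 .
\]
Now take $j=b$, sum over the slices, and apply Lemma~\ref{lem:mixed} with $m=nb$.
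\end{proof}

Thus the numbers of flats in the different orientations add, while their spreading parameters multiply.

\section{A strengthened Sobolev inequality for Cartesian flats}\label{sec:cart}

Convolution preserves the null space of Fourier sampling. We can therefore apply Proposition~\ref{prop:prod} to each frequency band separately.

\begin{theorem}[Strong Sobolev inequality for flats]\label{thm:sobcart}
Let $n,b,q,N$ be as in Theorem~\ref{thm:cart}. Suppose that $\Lambda\subset Q_N^n$ contains $0$ and, for each $M=4,8,\dots,N$, a subset $\Lambda_M$ of $Q_M^n$ that is $t$-spreading in $\Z_M^n$. If $\hat H=0$ on $\Lambda^*$, then
\[
\|H\|_p\lesssim t^{-b/2}(\log N)\|H\|_{TV}.
\]
\end{theorem}

\begin{proof}
Fix $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\phi(0)=1$, and let $\check\phi$ be its inverse Fourier transform. Write $\ell=N/M$. For $M=2,4,\dots,N/2$, let $P_M$ be the convolution with multiplier $\phi(\omega/M)$, and let $P_N$ be the identity.

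For $M<N$, Poisson summation shows that the kernel of $P_M$ is the periodization of $\ell^{-d}\check\phi(x/\ell)$, $x\in\Z^d$. This sequence has sum one and first absolute moment $O(\ell)$. Since $\|H-H(\cdot-x)\|_1\le\|x\|_\infty\|H\|_{TV}$, we get $\|H-P_MH\|_1\lesssim\ell\|H\|_{TV}$. Also $P_2H$ is the mean of $H$, which is zero. Hence
\[
H=\sum_{M=4,8,\dots,N}H_M,\qquad H_M=P_MH-P_{M/2}H,\qquad\|H_M\|_1\lesssim\ell\|H\|_{TV}.
\]
The transform of $H_M$ is supported in $Q_M^d$ and vanishes on $\Lambda^*$.

For $y\in\{1,\dots,\ell\}^d$ define $g_y(u)=H_M(y+\ell u)$, $u\in\Z_M^d$. Since $Q_M^d$ is a complete set of residues modulo $M$, we have $|\hat g_y(\omega)|=\ell^{-d/2}|\hat H_M(\omega)|$ on $Q_M^d$. So $\hat g_y$ vanishes on $\Lambda_M^*$, and Proposition~\ref{prop:prod} gives $\|g_y\|_p\le t^{-b/2}\|g_y\|_1$.

Next, $\|g_y\|_1\lesssim\ell^{-d}\|H_M\|_1$. This is trivial for $\ell=1$. For $\ell\ge2$, fix $\psi\in C_c^\infty((-1,1)^d)$ equal to one on $[-\frac12,\frac12]^d$. Then $H_M$ is reproduced by convolution with $\ell^{-d}\check\psi(x/\ell)$. The absolute values of this kernel sum to $O(\ell^{-d})$ on each coset of $\ell\Z^d$, which proves the bound.

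The $\ell^d$ arrays $g_y$ partition $H_M$, so
\[
\|H_M\|_p\le\ell^{d/p}\max_y\|g_y\|_p\lesssim t^{-b/2}\ell^{1-d/q}\|H\|_{TV}.
\]
Finally $d/q=nb/2\ge1$, and there are fewer than $\log N$ values of $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cart}}

Put $t=C_1s^{n/d}\log^{2/b}N$, with $C_1$ large. By Lemma~\ref{lem:spread} with $L=N$ and a union bound, the hypothesis of Theorem~\ref{thm:sobcart} holds with probability at least $1-1/N$. Every $H_0$ with $\cM H_0=0$ then satisfies
\[
\|H_0\|_p\le\frac{s^{-1/q}}{8d}\|H_0\|_{TV}.
\]
Let $S$ be as in the last assertion of the theorem. The transform of each $I_i$-slice of $\nabla_jH_0$ vanishes on $\Lambda_N$. By the Cauchy--Schwarz inequality and the spreading property, $S_i$ carries at most the fraction $(s^{n/d}/t)^{1/2}\le1/(4d)$ of the $\ell_1$ norm of that slice. Summing gives $\|(\nabla H_0)_S\|_1\le\frac14\|H_0\|_{TV}$.

Write a general image as $H=H_0+E$ with $\hat E=1_\Omega\hat H$. Then $\cM H_0=0$ and $\|E\|_2=\|\cM H\|$. By H\"older's inequality and $s\le N^d$,
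\[
\|E\|_{TV}\le2dN^{d/2}\|\cM H\|,\qquad\|E\|_p\le s^{-1/q}N^{d/2}\|\cM H\| .
\]
So \eqref{eq:sob} and \eqref{eq:nsp} hold with $\kappa=2N^{d/2}$, and Proposition~\ref{prop:rec} applies. \qed

\section{Strengthened Sobolev inequalities for projections}\label{sec:proj}

We first pass to the continuum. Fix a smooth $\phi:\R^d\to[0,1]$ that is supported in $B$ and equals one on $[-\frac12,\frac12]^d$. Given an image $H$, define a Schwartz function $f$ by $\hat f=\phi\,\cF H$, where $\hat f(\xi)=\int f(x)\e(-x\cdot\xi)\,dx$. Then
\begin{equation}\label{eq:ext}
\|H\|_2\le\|f\|_2,\qquad|\hat f|\le1_B|\cF H|,\qquad\|\nabla f\|_1\lesssim\|H\|_{TV}.
\end{equation}
For the last bound, note that $\widehat{\partial_jf}$ is $\cF(\nabla_jH)$ times $2\pi i\xi_j\phi(\xi)/(\e(\xi_j)-1)$. This multiplier is smooth and compactly supported, so its inverse transform is integrable.

We shall twice use the following fact. A Riemann sum of mesh $h$ for a function of one variable differs from the integral by at most $h$ times the variation of the function. Variation is unchanged by dilation, and this is why the resolution does not enter the number of views.

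\subsection{Proof of Theorem~\ref{thm:proj}}

Put $D=d-1$, $r=D-n$ and $T=C_1s$, where $C_1\ge2$ is chosen at the end. Until then, implied constants do not depend on $C_1$. Let $M$ be an even integer with $T\le M\le T+2$, and put $h=4/M$. By Lemma~\ref{lem:spread} there is a $T^{n/D}$-spreading set $\Lambda\subset Q_M^n$ with $|\Lambda|\lesssim T^{n/D}\log^4M$. Since $n$ divides $D$, Proposition~\ref{prop:prod} gives
\begin{equation}\label{eq:grid}
\|g\|_2\le T^{-1/2}\|g\|_1\qquad\text{if }g:\Z_M^D\to\C\text{ and }\hat g=0\text{ on }\Lambda^* .
\end{equation}
With $I_i$ formed from the first $D$ coordinates, we take the views
\begin{equation}\label{eq:views}
V_{i,\lambda}=\{\xi\in\R^d:\ \xi_{I_i}=h\lambda\,\xi_d\},\qquad1\le i\le D,\quad\lambda\in\Lambda,
\end{equation}
together with their images under cyclic permutations of the $d$ coordinates. There are at most $dD|\Lambda|$ of them.

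By symmetry it suffices to bound the energy of $\hat f$ in the cone where $|\xi_d|=\|\xi\|_\infty$. Write $\xi=(\tau a,\tau)$ with $a\in\R^D$, and let $\mu=\partial_df/(2\pi i)$, so that $\hat\mu=\xi_d\hat f$. Define
\[
F(a)=\int_{-1}^1|\tau|^D|\hat f(\tau a,\tau)|^2\,d\tau=\int_{-1}^1|\tau|^{d-3}|\hat\mu(\tau a,\tau)|^2\,d\tau .
\]
Fix $\chi\in C_c^\infty((-2,2)^D)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^D$. The energy in the cone is at most $\int\chi^2F$.

\begin{description}
\item[Reduction to a grid of slopes.] Take $\psi\in C_c^\infty(\R)$ equal to one on $[-1,1]$, and let $G$ be the Fourier transform of $|\tau|^{d-3}\psi(\tau)$. Since $\hat\mu$ is supported in $B$,
\[
F(a)=\iint\mu(x)\overline{\mu(y)}\,G\big((a,1)\cdot(x-y)\big)\,dx\,dy .
\]
The function $G$ is bounded. Its derivative is integrable, being the transform of a compactly supported Lipschitz function. Hence $a\mapsto\chi(a)^2G((a,1)\cdot z)$ has variation $O(1)$ in each coordinate of $a$, uniformly in the other coordinates and in $z\in\R^d$. Replacing the integral by a sum, one coordinate at a time, gives
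\begin{equation}\label{eq:quad}
\int\chi^2F\le h^D\sum_{j\in Q_M^D}\chi(hj)^2F(hj)+Ch\|\mu\|_1^2 .
\end{equation}

\item[The product inequality at fixed $\tau$.] For $u\in\Z_M^D$ put
\[
g_\tau(u)=M^{-D}\sum_{j\in Q_M^D}\chi(hj)\,\hat\mu(\tau hj,\tau)\,\e(u\cdot j/M).
\]
By Parseval's identity, the first term on the right of \eqref{eq:quad} equals $4^D\int_{-1}^1|\tau|^{d-3}\|g_\tau\|_2^2\,d\tau$. Writing $x=(x',x_d)$ and using Poisson summation, we have
\[
g_\tau(u)=4^{-D}\int\mu(x)\,\e(-\tau x_d)\sum_{m\in\Z^D}\check\chi\Big(\frac{u+Mm}4-\tau x'\Big)\,dx .
\]
The sum of $|\check\chi|$ over any translate of $\frac14\Z^D$ is $O(1)$. Thus $\|g_\tau\|_1\lesssim\|\mu\|_1$.

Let $g'$ be the part of $g_\tau$ with spectrum in $\Lambda^*$, and set
\[
\rho(\tau)^2=\sum_{j\in\Lambda^*}|\hat\mu(\tau hj,\tau)|^2 .
\]
Then $\|g'\|_2\le M^{-D/2}\rho(\tau)$ and $\|g'\|_1\le\rho(\tau)$. Applying \eqref{eq:grid} to $g_\tau-g'$, and using $M^D\ge T$, we obtain
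\begin{equation}\label{eq:fiber}
\|g_\tau\|_2\lesssim T^{-1/2}\big(\|\mu\|_1+\rho(\tau)\big).
\end{equation}

\item[The data term.] We use the large sieve inequality \cite{Mont}. If a trigonometric polynomial $P$ has its frequencies among $N$ consecutive integers, and the points $\zeta_l$ are $\eta$-separated modulo one, then $\sum_l|P(\zeta_l)|^2\le(N+\eta^{-1})\int_0^1|P|^2$.

Fix $i$, $\lambda$ and $\tau\ne0$. The points $(\tau hj,\tau)$ with $j_{I_i}=\lambda$ lie in $V_{i,\lambda}$. Their $r$ free coordinates $\zeta$ lie on a grid of spacing $|\tau|h$. Only points of $B$ contribute to $\rho$, so we may assume that the fixed coordinates lie in $[-\frac34,\frac34]$. Split this interval into three equal parts and apply the large sieve to $\cF H$ in each free coordinate. By \eqref{eq:ext},
\[
\sum_{j:\,j_{I_i}=\lambda}|\hat f(\tau hj,\tau)|^2\lesssim\Big(N+\frac M{|\tau|}\Big)^r\int_{[-1/2,1/2]^r}|\cF H|^2\,d\zeta .
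\]
When $r=0$ the integral is a point value. We have $|\tau|^D(N+M/|\tau|)^r\le(N+M)^r$, and $d\zeta\,d\tau$ is at most the surface measure on $V_{i,\lambda}$. Integrating in $\tau$ and summing over $i$ and $\lambda$ gives
\begin{equation}\label{eq:data}
\int_{-1}^1|\tau|^{d-3}\rho(\tau)^2\,d\tau\lesssim(N+M)^r\|\cM H\|^2 .
\end{equation}
\end{description}

Combine \eqref{eq:quad}--\eqref{eq:data}, note that $h\le4/T$, and sum over the $d$ cones. By \eqref{eq:ext} we arrive at the strong Sobolev inequality
\[
\|H\|_2\lesssim T^{-1/2}\Big(\|H\|_{TV}+(N+M)^{r/2}\|\cM H\|\Big).
\]
For $C_1$ large this is \eqref{eq:sob} with $p=2$ and $\kappa\lesssim(N+s)^{r/2}$. Proposition~\ref{prop:rec} completes the proof. \qed

\subsection{The planar inequality and the proof of Theorem~\ref{thm:plane}}

In the plane the weight $|\tau|^{d-3}$ is not integrable, and all scales contribute equally. We use wavelets to treat them together. Fix an orthonormal basis of $L_2(\R^2)$ consisting of the dyadic dilates and translates of three compactly supported $C^4$ tensor-product wavelets. For $f\in W^{1,1}(\R^2)$, the $j$th largest coefficient obeys
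\begin{equation}\label{eq:cddd}
|c_{(j)}|\lesssim\|\nabla f\|_1/j .
\end{equation}
This is the extension to smooth wavelets \cite{CDDD} of the theorem of \cite{CDPX} used in \cite{NW}. Note also that $\|\nabla\psi\|_1\lesssim1$ for every basis element $\psi$.

Let $u_\theta=(\cos\theta,\sin\theta)$, and let the lines have angles $\theta_1<\dots<\theta_k<\theta_{k+1}=\theta_1+\pi$. Define
\[
[f,g]=\sum_{j=1}^k(\theta_{j+1}-\theta_j)\int_\R\hat f(\tau u_{\theta_j})\overline{\hat g(\tau u_{\theta_j})}\,|\tau|\,d\tau .
\]

\begin{lemma}\label{lem:coh}
For every $f\in W^{1,1}(\R^2)$ and every basis element $\psi$,
\[
|\langle f,\psi\rangle-[f,\psi]|\lesssim\delta\|\nabla f\|_1 .
\]
\end{lemma}

\begin{proof}
Both sides are unchanged when $f$ and $\psi$ undergo the same translation and $L_2$-normalized dilation. So we may assume that $\psi$ is one of the three generators. Let
\[
J(\theta)=\int_\R\hat f(\tau u_\theta)\overline{\hat\psi(\tau u_\theta)}\,|\tau|\,d\tau .
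\]
Then $\langle f,\psi\rangle=\int_{\theta_1}^{\theta_1+\pi}J$, and $[f,\psi]$ is a Riemann sum of mesh $\delta$ for this integral. It remains to bound the variation of $J$. Since $2\pi i\tau\hat f(\tau u)=u\cdot\widehat{\nabla f}(\tau u)$ for unit vectors $u$,
\[
J(\theta)=\int u_\theta\cdot\nabla f(x)\,G(\theta,u_\theta\cdot x)\,dx,\qquad
G(\theta,v)=\frac1{2\pi i}\int_\R\sgn(\tau)\overline{\hat\psi(\tau u_\theta)}\,\e(-\tau v)\,d\tau .
\]
The function $\hat\psi$ and its first two derivatives are $O((1+|\xi|)^{-4})$. Hence $G$ and $\partial_\theta G$ are bounded. The second distributional derivative of $|\tau|\hat\psi(\tau u_\theta)$ is a measure of mass $O(1)$, so $|\partial_vG|\lesssim(1+|v|)^{-2}$. On an interval of length $\pi$, the function $\theta\mapsto u_\theta\cdot x$ has at most two monotone pieces. It follows that $\theta\mapsto u_\theta G(\theta,u_\theta\cdot x)$ has variation $O(1)$ there, uniformly in $x$. So $J$ has variation $O(\|\nabla f\|_1)$.
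\end{proof}

\begin{theorem}[Strong Sobolev inequality for planar projections]\label{thm:sobplane}
Every $f\in W^{1,1}(\R^2)$ satisfies
\[
\|f\|_2\lesssim\sqrt\delta\,\|\nabla f\|_1+[f,f]^{1/2}.
\]
In particular, $\|f\|_2\lesssim k^{-1/2}\|\nabla f\|_1$ if the projections of $f$ vanish in $k$ equally spaced directions.
\end{theorem}

\begin{proof}
Let $T=\lceil1/\delta\rceil$, so that $\delta T\lesssim1$. Let $g$ be the sum of the $T$ largest terms in the wavelet expansion of $f$. By \eqref{eq:cddd}, $\|f-g\|_2\lesssim\sqrt\delta\,\|\nabla f\|_1$.

The coefficients of $g$ have $\ell_1$ norm at most $\sqrt T\|g\|_2$. Hence $\|\nabla g\|_1\lesssim\sqrt T\|g\|_2$. Lemma~\ref{lem:coh}, applied to $g$ and to $f$, gives
\[
[g,g]\lesssim(1+\delta T)\|g\|_2^2,\qquad
\|g\|_2^2=\langle f,g\rangle\le|[f,g]|+C\delta\sqrt T\,\|\nabla f\|_1\|g\|_2 .
\]
Since $|[f,g]|^2\le[f,f]\,[g,g]$, we conclude that $\|g\|_2\lesssim[f,f]^{1/2}+\sqrt\delta\,\|\nabla f\|_1$.
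\end{proof}

For the function $f$ in \eqref{eq:ext} we have $[f,f]\lesssim\delta\|\cM H\|^2$. Therefore
\begin{equation}\label{eq:planeH}
\|H\|_2\lesssim\sqrt\delta\,\big(\|H\|_{TV}+\|\cM H\|\big).
\end{equation}
If $s\le c/\delta$, this is \eqref{eq:sob} with $p=2$ and $\kappa\le1$, and Theorem~\ref{thm:plane} follows. \qed

\begin{corollary}\label{cor:three}
Let $d=3$, and take $k\ge Cs^{2/3}$ equally spaced X-ray directions perpendicular to each coordinate axis. For all $N$ and all images $X$, every solution of $(TV)$ satisfies
\[
\|X-X^\sharp\|_{TV}+s^{1/3}\|X-X^\sharp\|_{3/2}\lesssim\sigma_s(X)+\sqrt N\varepsilon .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:planeH} to the $N$ slices of $H$ perpendicular to one axis. By Parseval's identity along that axis, the squared norms of their data sum to at most $\|\cM H\|^2$. So the $\ell_2$ norms of the slices sum to at most $Ck^{-1/2}(\|H\|_{TV}+\sqrt N\|\cM H\|)$. By Lemma~\ref{lem:mixed} with $D=3$ and $m=2$, the same quantity bounds $\|H\|_{3/2}$. Now apply Proposition~\ref{prop:rec}.
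\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\cM$ be $(s,K,\kappa)$-stable in $\ell_p$. With $\varepsilon=\|\cM H\|$, the data $y=0$ are admissible for both $X=0$ and $X=H$. Since $\sigma_s(H)\le2d\|H\|_1$, every image satisfies
\begin{equation}\label{eq:nec}
\|H\|_p\le2dKs^{-1/q}\|H\|_1+2\kappa\|\cM H\| .
\end{equation}
We test this on images whose spectrum avoids the samples.

\medskip\noindent\textbf{(a)} For a power of two $R\le N$, divide $Q_N^d$ into $R^d$ cubes of side $N/R$. An affine subspace of codimension $n$ is a graph with bounded slopes over some $d-n$ coordinates. Its unit neighbourhood therefore meets at most $C_0R^{d-n}$ cubes. A curve of length at most $N$ splits into $R$ arcs of length at most $N/R$, so it obeys the same bound with $n=d-1$.

Let $R$ be the least power of two with $R^n>C_0k$, so that $R\lesssim k^{1/n}$. If $R>N$, then $s\le R^d$ and we are done. Otherwise some cube misses $\Omega$. Put $v=\max(1,N/(2R))$ and consider the Fej\'er kernel
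\[
\prod_{i=1}^d\frac1N\sum_{|\omega|<v}\Big(1-\frac{|\omega|}v\Big)\e(\omega x_i/N).
\]
Let $H$ be a modulation of it with spectrum in that cube. Then $\cM H=0$, $\|H\|_1=1$, $\|H\|_\infty=(v/N)^d$ and $\|H\|_2^2\gtrsim(v/N)^d$. From $\|H\|_2^2\le\|H\|_p^p\|H\|_\infty^{2-p}$ we get $\|H\|_p\gtrsim R^{-d/q}$. More precisely, H\"older's inequality in the form $\|H\|_1\le\|H\|_p^{1-\alpha}\|H\|_{3/4}^{\alpha}$, where $\alpha/(1-\alpha)=3/q$, and the bound $\|H\|_{3/4}^3\lesssim R^d$, which follows from the quadratic decay of the Fej\'er kernel, give $\|H\|_p\ge(CR^d)^{-1/q}$. Now \eqref{eq:nec} yields
\[
s\le C(2dK)^qR^d .
\]
This is the claim. Here, and only in part (a), the implied constant depends on $q$ as well as $d$, through the factor $(2d)^q$. For the exponents of Theorem~\ref{thm:cart} we have $q\le4$, so it depends on $d$ alone.

For parallel Cartesian flats, make the same construction in the $n$ fixed coordinates, with $R^n>k$, and multiply by a point mass in the other variables. Either $N^n\lesssim k$, or we get $s\le C(2dK)^qR^n$ with $R^n\lesssim k$.

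\medskip\noindent\textbf{(b)} The unit vectors within distance $\eta$ of a subspace of codimension $n$ have measure $O(\eta^n)$. So some unit vector $u$ has distance at least $\eta=ck^{-1/n}$ from every $V_j$. The tube
\[
\{\tau u+\zeta:\ \tfrac1{10}\le\tau\le\tfrac15,\ \ \zeta\perp u,\ \ |\zeta|\le\eta/20\}
\]
misses every $V_j$. It lies in the open ball of radius $\frac14$, so its nonzero integer translates miss $B$.

Rescale a fixed smooth bump to fit this tube, and let $H$ be its inverse Fourier transform, restricted to $\Z^d$. Then $\cF H$ vanishes on every $V_j\cap B$, and for each $A$,
\[
|H(x)|\le C_A\,\eta^{d-1}(1+|x\cdot u|+\eta|x|)^{-A}.
\]
Thus $\|H\|_1\lesssim1$, while Parseval's identity gives $\|H\|_2\gtrsim\eta^{(d-1)/2}$. Restrict $H$ to a cube of side $N$ around the origin, and translate it to obtain an image $H_N$. Then $\|\cM H_N\|$ decays faster than any power of $N$. Letting $N\to\infty$ in \eqref{eq:nec} gives $s\lesssim K^2\eta^{-(d-1)}$.

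For $d=2$, let $u$ bisect the largest gap, so that we may take $\eta=\sin(\delta/2)\gtrsim\delta$. For rays in $\R^3$ perpendicular to a unit vector $w$, every $V_j$ contains $w$. Form the planar tube in $w^\perp$ with $\eta=c/k$, and thicken it by $[-\frac1{20},\frac1{20}]w$. The same argument gives $\|H\|_1\lesssim1$ and $\|H\|_2\gtrsim k^{-1/2}$.

\medskip\noindent\textbf{(c)} Write $\Omega=\{\omega:\omega_1\in\Lambda_1\text{ or }\omega_2\in\Lambda_2\}$ with $|\Lambda_1|+|\Lambda_2|=k$. Define $H$ by
\[
\hat H(\omega)=N^{-1}\big(1-1_{\Lambda_1}(\omega_1)-1_{\Lambda_2}(\omega_2)\big).
\]
On $\Omega$ this vanishes except where a row crosses a column. Hence $\|\cM H\|\le k/N$. The image $H$ is a unit point mass minus two arrays, each supported on one coordinate axis and of $\ell_2$ norm at most $\sqrt{k/N}$. So $\|H\|_1\le3\sqrt k$. Also $\|H\|_2\ge H(0)=1-k/N\ge\frac12$. Now \eqref{eq:nec} reads
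\[
\tfrac12\le12K\sqrt{k/s}+2\kappa k/N\le\tfrac14+2\kappa k/N,
\]
which proves (c). \qed

\section{Conclusion}\label{sec:conc}

When Fourier data arrive in flats, the number of flats needed for stable recovery can be a fractional power of the sparsity. The gain requires several orientations of the readout, or several axes of rotation, and plain total variation minimization attains it.

Several questions remain. We have removed all logarithms at the optimal exponent only for planar projections. We do not know whether the noise factor in Theorem~\ref{thmB} must grow with $N$, or whether lines in many orientations can improve the noise factor in Theorem~\ref{thmA}. When $n$ does not divide $d$, Theorem~\ref{thm:cart} gives the optimal rate only in an $\ell_p$ norm with $p<2$. Projections whose codimension does not divide $d-1$, which first occur for $d=4$, are not covered by Theorem~\ref{thm:proj}.

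\appendix

\section{Proofs of lemmas and propositions}

\subsection{Proof of Proposition~\ref{prop:rec}}

If $|S|\le s$, then $\|(\nabla H)_S\|_1\le s^{1/q}\|\nabla H\|_p\le2ds^{1/q}\|H\|_p$. So \eqref{eq:sob} implies \eqref{eq:nsp}.

Now let $H=X-X^\sharp$ and $\sigma=\|(\nabla X)_{S^c}\|_1$. Both $X$ and $X^\sharp$ are feasible, so $\|\cM H\|\le2\varepsilon$. By minimality,
\[
\|(\nabla X)_S\|_1+\sigma\ge\|X^\sharp\|_{TV}\ge\|(\nabla X)_S\|_1-\|(\nabla H)_S\|_1+\|(\nabla H)_{S^c}\|_1-\sigma .
\]
Together with \eqref{eq:nsp}, this gives
\[
\|H\|_{TV}\le2\|(\nabla H)_S\|_1+2\sigma\le\tfrac12\|H\|_{TV}+8d\kappa\varepsilon+2\sigma .
\]
This bounds $\|H\|_{TV}$, and \eqref{eq:sob} then bounds $\|H\|_p$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

We use the theorem of Rudelson and Vershynin \cite{RV}, in the form given in \cite[Theorem 12.32]{FR}. It implies the following. If $T\le M^n$, and $\omega_1,\dots,\omega_k$ are independent and uniform in $\Z_M^n$ with $k\ge CT\log^4L$, then the matrix $\Phi=k^{-1/2}(\e(-\omega_j\cdot x/M))_{j,x}$ has the RIP of order $T$ with probability at least $1-L^{-2}$.

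Take $T=\min(\lceil9t\rceil,M^n)$ and suppose that $\Phi g=0$. If $T=M^n$, then $g=0$. Otherwise split $g$ into blocks $g_0,g_1,\dots$ of $T$ entries, in decreasing order of magnitude. Then $\sum_{j\ge1}\|g_j\|_2\le T^{-1/2}\|g\|_1$. Since $\Phi g_0=-\sum_{j\ge1}\Phi g_j$, the RIP gives $\|g_0\|_2\le\sqrt3\sum_{j\ge1}\|g_j\|_2$. Hence $\|g\|_2\le3T^{-1/2}\|g\|_1\le t^{-1/2}\|g\|_1$. \qed

\subsection{Proof of Lemma~\ref{lem:mixed}}

Let $J_i=\{i+1,\dots,i+m\}$ modulo $D$. Let $\|g\|_{(i)}$ be the iterated norm, taken in the fixed order $x_1,\dots,x_D$, with exponent two for the indices in $J_i$ and exponent one for the others. By Minkowski's inequality, moving an $\ell_1$ sum outside an $\ell_2$ sum cannot decrease an iterated norm. Hence $\|g\|_{(i)}\le A$.

Each index lies in $m$ of the $D$ intervals. So the reciprocals of its $D$ exponents have mean $1-m/(2D)=1/p$. Write $|g|$ as a product of $D$ factors $|g|^{1/D}$, and apply H\"older's inequality in each variable in turn. This gives $\|g\|_p\le\prod_i\|g\|_{(i)}^{1/D}\le A$. \qed

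\end{document}
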